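\documentclass[10pt]{article}
\usepackage{mathptmx}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\KA}{\mathit{KA}}
\newcommand{\KR}{\mathit{KR}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The precision of additivity for monotone Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prefix-free and plain complexity both have additivity theorems with $O(1)$-precision. We show that the corresponding formula for monotone complexity, $\Km(a,b)=K(a)+\Km(b|a,K(a))$, where the first component of the pair is self-delimited, does not have this precision. Its worst-case error for $b$ of length at most $n$ equals $2\log\log n+O(\log\log\log n)$.
\end{abstract}

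\vspace{1cm}

For Shannon entropy the chain rule is an identity. Its analogue for plain complexity $C$, due to Kolmogorov and Levin, has a logarithmic error. This error becomes constant if one uses prefix-free complexity $K$ and puts a suitable complexity value into the conditions. Levin and G\'acs~\cite{gacs74} and Chaitin~\cite{chaitin} proved that
\begin{equation}\label{eq:K}
K(a,b)=K(a)+K(b|a,K(a))+O(1),
\end{equation}
and Bauwens and Shen~\cite{bs} proved that
\begin{equation}\label{eq:C}
C(a,b)=K(a|C(a,b))+C(b|a,C(a,b))+O(1).
\end{equation}

How far can this list be continued? Besides $C$ and $K$, the standard classification~\cite[Chapters 5 and 6]{suv} contains three complexities for which a program for $x$ may go on printing after $x$: decision complexity $\KR$, a priori complexity $\KA$, and monotone complexity $\Km$. For each of them we define the complexity of a pair $(a,b)$ as the complexity of the string $\bar ab$, where $\bar a=1^{|a|}0a$.\footnote{The end of $a$ has to be marked, since it is visible when $a$ is used as a condition. For $a=0^n$ and $b=1$ we have $\Km(ab)=K(n)+O(1)$, while $\Km(a)$ and $\Km(b)$ are bounded.} The proofs of \eqref{eq:K} and \eqref{eq:C} carry over to $\KA$ and $\KR$ respectively (Proposition~\ref{prop:others} below). Monotone complexity is the remaining case.

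We use Levin's definition. A \emph{monotone machine} is an algorithm that, given a condition $z$, enumerates pairs (program, output) so that comparable programs have comparable outputs. Here two strings are comparable if one is a prefix of the other; every string counts as a prefix and an extension of itself. A string $p$ \emph{produces} $x$ if some prefix of $p$ is paired with some extension of $x$. For a fixed optimal machine, $\Km(x|z)$ is the least length of a string that produces $x$ given $z$. We have $\Km(\bar a)=K(a)+O(1)$ and $\Km(\bar a\bar b)=K(a,b)+O(1)$, so the analogue of \eqref{eq:K} would say that
\begin{equation*}
\Delta(a,b)=K(a)+\Km(b|a,K(a))-\Km(a,b)
\end{equation*}
is bounded. The usual counting argument, applied to programs of one length, gives only $\Delta(a,b)\le O(\log n)$ for $|b|\le n$, because that length has to be specified.

In this note we find the maximal value of $\Delta$, including the leading constant. Logarithms are binary.

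\begin{theorem}\label{main}
The following holds for all sufficiently large $n$.
\begin{enumerate}
\item[\textup{(i)}] For every $a$ and every $b$ of length at most $n$,
\begin{equation*}
-O(1)\le\Delta(a,b)\le 2\log\log n+O(\log\log\log n).
\end{equation*}
\item[\textup{(ii)}] There exist $a$ of length at most $2\log\log n$ and $b$ of length at most $n$ such that
\begin{equation*}
\Delta(a,b)\ge 2\log\log n-O(\log\log\log n).
\end{equation*}
\end{enumerate}
\end{theorem}

The closest earlier results are the theorem of G\'acs~\cite{gacs83} that $\Km-\KA$ is unbounded, and Day's improvement~\cite{day}: for every $c<1$ the difference $\Km(x)-\KA(x)$ exceeds $c\log\log|x|$ for infinitely many $x$. Since $\KA$ is additive, every family of pairs with unbounded $\Delta$ separates conditional $\Km$ from conditional $\KA$. But such a separation is not enough for (ii). We need a string that has a short \emph{monotone} program, and whose programs cannot be packed efficiently into a smaller space. Takahashi~\cite{tak} obtained a decomposition of monotone complexity in a different setting, for prefixes of random points of a product space under additional assumptions.

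We use the following standard facts~\cite{suv}. By the coding theorem, if $P(a)\ge0$ is lower semicomputable and $\sum_aP(a)\le1$, then $K(a)\le-\log P(a)+O(1)$. By the Kraft--Chaitin lemma, if lengths $l_1,l_2,\dots$ with $\sum 2^{-l_i}\le1$ arrive one by one, pairwise incomparable strings of these lengths can be chosen online. Finally, $\Km(x|z)\le|x|+O(1)$ and $\Km(x|z)\le\Km(x|z,u)+K(u|z)+O(1)$.

By an \emph{interval} we mean a set $[i2^{-l},(i+1)2^{-l})$ with integers $i,l\ge0$. Two intervals are either nested or disjoint. A string $x$ corresponds to an interval $[x]\subset[0,1)$ of Lebesgue measure $\mu(x)=2^{-|x|}$. For a set $X$ of strings, $\mu(X)$ is the measure of the union of their intervals.

\begin{proof}[Proof of \textup{(i)}]
Consider the machine that pairs $pq$ with $\bar ay$ whenever $p$ is a self-delimiting program for $a$ and $q$ produces $y$ given $(a,|p|)$. It is monotone, and this gives the left inequality.

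For the right inequality we first solve a covering problem. Fix $\ell\ge0$ and $h\ge2$, and call the strings with lengths in $[\ell,\ell+h)$ \emph{nodes}. Some nodes arrive one by one. We claim that an algorithm can irrevocably \emph{select} nodes so that, after each arrival is processed, every node in the set $P$ of arrived nodes has a selected prefix, and
\begin{equation}\label{eq:cover}
\sum_{u\text{ selected}}\mu(u)\le O(\log^2h)\cdot\mu(P).
\end{equation}
We follow the online set cover method of Alon, Awerbuch, Azar, Buchbinder and Naor~\cite{aaabn}. Their general bound involves the logarithm of the number of elements, which is too large here, so we adapt the potential function to the tree.

Every node $u$ has a weight $y_u$, initially $1/h$. Write $u\preceq v$ if the node $u$ is a prefix of $v$. When $v$ arrives, we repeat the following step while $\sum_{u\preceq v}y_u<2$: multiply each $y_u$ with $u\preceq v$ by $1+\mu(v)/\mu(u)$. This loop terminates, since $y_v$ doubles at each step. All weights stay below $4$, and a step for $v$ increases $\sum_u\mu(u)y_u$ by less than $2\mu(v)$.

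Since $1+s\ge2^s$ for $s\in[0,1]$, the sum of $\mu(v)$ over all steps with $v\succeq u$ is at most $\mu(u)\log(4h)$. Apply this to the $\preceq$-minimal elements $u$ of $P$. We see that the total increase of $\sum_u\mu(u)y_u$ is at most $2\log(4h)\mu(P)$.

Now we describe the selection. Let $\lambda=\ln(h+1)$ and $Z_v=\sum_{u\preceq v}(y_u-1/h)$. Call a node \emph{uncovered} if it has no selected prefix, and put
\begin{equation*}
\Psi=\sum_{u\text{ selected}}\mu(u)+\frac1h\sum_{v\text{ uncovered}}\mu(v)\bigl(e^{\lambda Z_v}-1\bigr).
\end{equation*}
Initially $\Psi=0$, and all terms are nonnegative. We change the weights one at a time. Suppose that $y_u$ increases by $\delta$, and imagine selecting $u$ with probability $\pi=1-e^{-\lambda\delta}\le\lambda\delta$. For an uncovered $v\succeq u$, the expected new value of its factor $e^{\lambda Z_v}-1$ (counted as zero if $v$ gets covered) is
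\begin{equation*}
e^{-\lambda\delta}\bigl(e^{\lambda(Z_v+\delta)}-1\bigr)=e^{\lambda Z_v}-1+\pi .
\end{equation*}
As $\sum_{v\succeq u}\mu(v)\le h\mu(u)$, the expected increase of $\Psi$ is at most $2\lambda\delta\mu(u)$. So for one of the two decisions the increase is strictly less than $3\lambda\delta\mu(u)$. We find such a decision by approximate computation and follow it.

When the loop for $v$ ends, we have $Z_v\ge1$. If $v$ is still uncovered, we select it. This does not increase $\Psi$, since a term of size at least $\mu(v)(e^\lambda-1)/h=\mu(v)$ disappears. Thus $\Psi\le6\lambda\log(4h)\mu(P)$, and \eqref{eq:cover} follows.

We return to complexities. Let $P_a$ be the set of strings that produce $\bar a$, and let $k=K(a)$. For different $a$ these sets cover disjoint parts of $[0,1)$, so the coding theorem gives $\mu(P_a)\le2^{c-k}$ for an integer constant $c$. In particular, all strings in $P_a$ have length at least $\ell=\max(0,k-c)$. Let $j$ be the least integer with $h=2^{2^j}\ge2n$. Since $\Km(a,b)\le k+n+O(1)$, a shortest string that produces $\bar ab$ is a node.

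Given $a,k,j$, we enumerate the nodes in $P_a$ and feed them to the algorithm. The sum in \eqref{eq:cover} is at most $2^{2j-k+c'}$ for an integer constant $c'$. By the Kraft--Chaitin lemma we can assign to the selected nodes $u$ pairwise incomparable strings $\hat u$ of length $|u|-k+2j+c'$. (For a wrong value of $k$ we stop before the Kraft sum exceeds $1$.) Pair $\hat us$ with $y$ whenever $us$ produces $\bar ay$. This is a monotone machine, and it shows that
\begin{equation*}
\Km(b|a,k,j)\le\Km(a,b)-k+2j+O(1).
\end{equation*}
Removing $j$ from the condition costs $O(\log j)$ bits, and $j=\log\log n+O(1)$.
\end{proof}

For (ii) we must defeat all ways of packing programs, including those that do not copy whole subtrees. We use a game. Bob has a \emph{territory} $B$, a finite union of intervals known to Alice. Alice \emph{requests} strings, one at a time. Bob has to \emph{answer} a request $y$ with an interval of length $\mu(y)$ contained in $B$, and answers to incomparable strings must be disjoint. If he does not answer, Alice waits forever.

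This is a restricted form of the game of G\'acs and Day. There Alice chooses how much space to request for each string. Here the amount is always $2^{-|y|}$, so every requested string can serve as its own program.

\begin{proposition}\label{prop:game}
Given an integer $T\ge2$, one can compute a number $H\le T^{O(T)}$ and an algorithm for Alice with the following property. Let the algorithm be given a nonempty set $D$ of strings of equal length and a territory $B$ with $\mu(B)\le\mu(D)/32$. Then all its requests extend elements of $D$ by fewer than $H$ bits, the set of requests has measure at most $64/T^2$, and some request is never answered.
\end{proposition}

We prove this proposition after deriving its consequences.

\begin{proof}[Proof of \textup{(ii)}]
Let $j\ge4$, $T=2^j$ and $m=2j-7$. List the strings of length $m$ as $a_0,a_1,\dots$ and run games for them in turn. The game for $a_i$ is abandoned, and the next one is started, when we discover that $K(a_i)<m$.

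In the game for $a_i$, the set $D$ consists of the strings of length $6+iH$ that have no prefix requested in an earlier game. The earlier requests are shorter than $6+iH$ and have total measure at most $2^m\cdot64/T^2=1/2$. Hence $\mu(D)\ge1/2$, and we may let $B=[0^6]$. Alice follows Proposition~\ref{prop:game}. To answer a request $y$, Bob searches for a string $p$ of length $|y|-6$ that produces $y$ given $a_i$, and answers $[0^6p]$. These answers are legal because the machine is monotone. The whole process is computable given $j$.

Fewer than $2^m$ strings have complexity less than $m$. So we reach a string $a$ with $K(a)\ge m$, and its game is never abandoned. Some request $b$ in this game is never answered. Since an extension of a string that produces $b$ also produces $b$, we get
\begin{equation*}
\Km(b|a)>|b|-6 .
\end{equation*}
On the other hand, pair every request $y$ made in the game for $a_i$ with the output $\bar a_iy$. Requests from different games are incomparable, so this is a monotone machine with condition $j$. Therefore
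\begin{equation*}
\Km(a,b)\le|b|+O(\log j).
\end{equation*}
The number $K(a)$ is $O(j)$, so adding it to a condition saves only $O(\log j)$ bits. We conclude that $\Delta(a,b)\ge2j-O(\log j)$.

Finally, $|b|\le6+2^mH\le2^{cj2^j}$ for a constant $c\ge1$. The largest $j$ for which this bound is at most $n$ satisfies $\log\log n-O(\log\log\log n)\le j\le\log\log n$.
\end{proof}

Here are some consequences of the theorem and its proof.

\begin{itemize}
\item No other term or condition depending on $a$ repairs the formula: there are no functions $f$ and $g$, computable or not, such that
\begin{equation*}
\Km(a,b)=f(a)+\Km(b|a,g(a))+O(1).
\end{equation*}
Indeed, the empty string $b$ would give $f(a)=K(a)+O(1)$. Then $b=\overline{g(a)}$ would give $K(a,g(a))=K(a)+O(1)$, so $K(g(a)|a,K(a))=O(1)$ by \eqref{eq:K}. Hence $\Km(b|a,K(a))\le\Km(b|a,g(a))+O(1)$, and $\Delta$ would be bounded.

The literal copy of \eqref{eq:C}, with $\Km$ in place of $C$, fails for a simpler reason. For empty $b$ it reads $K(a)=K(a|K(a))+O(1)$. By Levin's characterization of plain complexity (see~\cite{bs}), this would imply $K(a)=C(a)+O(1)$, which is false.

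\item We always have $\Km(b|a)\le\Km(a,b)+O(1)$, and so $\Delta(a,b)\le K(a)+O(1)$. Our pairs almost reach this bound: $a$ is incompressible, yet printing $a$ and then $b$ costs only $O(\log|a|)$ bits more than printing $b$ when $a$ is given. More generally, if $r=\min(m,2\log\log n)$ is large, the maximum of $\Delta(a,b)$ over $|a|\le m$ and $|b|\le n$ is $r+O(\log r)$. For the lower bound, apply (ii) with $\lfloor2^{2^{r/2}}\rfloor$ in place of $n$.

\item Monotone and a priori complexity differ even on strings of maximal monotone complexity. Run a single game with $D=\{0,1\}^6$ in which Bob uses no condition, and let $W$ be the union of the requested intervals. The unanswered request $b$ has $\Km(b)>|b|-6$. The semimeasure $y\mapsto2^{2j-6}\mu(W\cap[y])$ shows that $\KA(b)\le|b|-2\log\log n+O(\log\log\log n)$, where $|b|\le n$.
\end{itemize}

It remains to prove Proposition~\ref{prop:game}. From G\'acs~\cite{gacs83} we borrow the idea of playing on coarser and coarser scales while watching whether Bob keeps intervals in reserve. From Day~\cite{day} we borrow the idea of playing in rounds on many subtrees at once; see also the exposition in~\cite[Chapter 5]{suv}. Alice's advantage has a different source here, namely the overlaps between her own requests.

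Informally, suppose that Alice can make Bob spend about $t^2$ times the measure she requests, while requesting a set of density at most $t^{-2}$. She repeats this up to $O(t)$ times over the same region. If the requested sets have total density of order $1/t$, their overlaps save her a fraction of order $1/t$ of her expenses. Bob can share this saving only by reusing reserved intervals. But Alice sees the reservations and avoids them, and if there are many, they waste enough of Bob's space by themselves. So the ratio grows from $t^2$ to $(t+1)^2$, while the depth is multiplied by a factor polynomial in $T$.

Say that a string $v$ \emph{owns} an interval $I\subset B$, in a given position, if $\mu(I)=\mu(v)$, the interval $I$ contains at least one answer, and all answers contained in $I$ were given to extensions of $v$. Intervals owned by incomparable strings are disjoint: otherwise an answer in the smaller interval would belong to a common extension of the two owners. Let $G(z)$ be the union of all intervals owned by extensions of $z$ in the final position.

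For accounting purposes Alice \emph{marks} strings. She has to mark every request, and she may mark other strings too. Let $d(z)$ be the fraction of $[z]$ covered by the intervals of marked strings. Put $\alpha=2^{-9}$ and $s_+=\max(s,0)$.

A \emph{$(t,\varepsilon,h)$-strategy} is an algorithm that gets any territory $B$ and any nonempty set $D$ of strings of equal length. It marks only strings that extend elements of $D$ by fewer than $h$ bits, stops if Bob answers all its requests, and has two properties:
\begin{enumerate}
\item[(A)] At all times, $d(z)\le t^{-2}$ for every $z\in D$.
\item[(B)] When it stops, the \emph{quotas} $q(z)=\alpha\bigl(t^2d(z)+1/t\bigr)\mu(z)$ satisfy
\begin{equation*}
\sum_{z\in D}\bigl(q(z)-\mu(G(z))\bigr)_+\le\varepsilon\sum_{z\in D}q(z).
\end{equation*}
\end{enumerate}
By (A) we have $q(z)\le2\alpha\mu(z)$. Requesting all elements of $D$ is a $(1,0,1)$-strategy.

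We now describe a \emph{stacking procedure} that calls a given $(t,\varepsilon,h)$-strategy $S$ many times. Its parameters are a number $\eta\le2^{-14}t^{-3}$, with $1/\eta$ a positive integer, and a target function
\begin{equation*}
\varphi(w)=Aw+Q,\qquad 0\le A\le(t+1)^2,\quad 50\le Q\le100,
\end{equation*}
with rational coefficients. Its input is a territory $B$ and a nonempty set $X$ of strings of some length $\ell$. Put $L=1050\,t\eta^{-3}$ and $\ell_r=\ell+(L-r)h$. The procedure works in rounds $r=1,2,\dots,L$. In round $r$ it marks only strings with lengths in $[\ell_r,\ell_{r-1})$, so later rounds have longer answers. Only some elements of $X$ take part in each round.

For $x\in X$, let $\mu_x$ be the uniform probability measure on $[x]$. Norms and inner products are taken in $L^2(\mu_x)$, and $E_m$ denotes averaging over the intervals of length $2^{-m}$. At the start of round $r$ Alice computes the following data for every $x\in X$. (We omit the index $x$ when it is clear.)
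\begin{itemize}
\item The number $k$ of rounds in which $x$ has taken part. For the $i$th of them, $D_i\subset[x]$ is the part of $[x]$ covered by the strings given to $S$, and $W_i\subset[x]$ is the part covered by the strings marked by $S$. We let
\begin{equation*}
V=W_1\cup\dots\cup W_k,\qquad w=\mu_x(V),\qquad \sigma=t^2\sum_{i\le k}\mu_x(W_i)+\frac1t\sum_{i\le k}\mu_x(D_i).
\end{equation*}
Thus $\alpha\sigma\mu(x)$ is the sum of all quotas of extensions of $x$ in the previous calls of $S$.
\item The \emph{reserved} strings. These are the extensions of $x$ of length less than $\ell_{r-1}$ that own some interval. A reserved string is \emph{minimal} if it has no shorter reserved prefix. Let $R$ be the union of $[v]$ over all reserved $v$, and let $F$ be the union of $[v]$ over the minimal reserved $v$ of length greater than $\ell_r$.
\end{itemize}
We call $x$ \emph{active} if
\begin{equation}\label{eq:active}
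\sigma+510\,\mu_x(R)<\varphi(w).
\end{equation}
If the active strings have total measure at most $\eta\mu(X)$, the procedure stops. Otherwise, $x$ \emph{takes part} in the round if it is active and
\begin{equation}\label{eq:ready}
\mu_x(F)\le\eta,\qquad \|E_{\ell_{r-1}}\one_V-E_{\ell_r}\one_V\|\le\eta .
\end{equation}
All these conditions are decidable. The \emph{cells} of the round are the strings of length $\ell_r$ that extend a participating string and have no reserved prefix. If there are no cells, nothing happens in this round.

Otherwise Alice starts a new copy of $S$ on the set of all cells. Let $F^*$ be the union of the sets $F$ of the participating strings, and let $N$ be an integer with $B\subset[0,N)$. The territory given to $S$ is
\begin{equation*}
\bigl(B\setminus\text{all answers from earlier rounds}\bigr)\cup(N+F^*),
\end{equation*}
where $N+F^*$ is a shifted copy of $F^*$. Alice marks whatever $S$ marks. Suppose that $S$ requests $y$. If $y$ has a prefix that was reserved at the start of the round, the shortest such prefix is longer than $\ell_r$. So $[y]\subset F^*$, and Alice gives $S$ the answer $N+[y]$ without asking Bob. Otherwise she requests $y$ from Bob and passes his answer $I$ to $S$.

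We have to check that $I$ lies in the territory of $S$. The answers from earlier rounds are shorter than $I$. Those that meet $I$ are therefore contained in it and, by the rules of the game, were given to extensions of $y$. If there were any, $y$ would have owned $I$ at the start of the round and would have been reserved. Hence $S$ sees a legal game.

The description is complete. The first lemma contains the overlap estimate, which we obtain by an energy increment argument.

\begin{lemma}\label{lem:bounds}
If $x$ is active at the start of a round, then $k<350t$, $\mu_x(R)<1/2$ and $w<24/t$. For every $x\in X$, the marked fraction of $[x]$ never exceeds $25/t$. At the start of every round $\sigma\le\varphi(w)+2$, and if $A\ge t^2$, then also $\sigma\le(1+1/t)\varphi(w)$.
\end{lemma}

\begin{proof}
We prove the first statement by induction over the rounds. By (A), a round adds at most $t^{-2}$ to the marked fraction, even if it is never completed. So the first statement implies the second. Moreover, its validity for the earlier rounds gives $k\le350t$, $w\le25/t$, and $\mu_x(D_i)\ge1/2$ for all $i$. In particular,
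\begin{equation}\label{eq:175}
\varphi(w)-t^2w\le(2t+1)w+100\le175 .
\end{equation}
Let $V_i=W_1\cup\dots\cup W_i$, $\theta_i=\mu_x(W_i\cap V_{i-1})$, and $\theta=\sum_i\theta_i$. Then $\sum_i\mu_x(W_i)=w+\theta$. If $x$ is active, \eqref{eq:active} and \eqref{eq:175} imply
\begin{equation*}
t^2\theta+\frac{k}{2t}+510\,\mu_x(R)<175 .
\end{equation*}
This gives the bounds for $k$ and $R$, and also $t^2\theta<175$.

To bound $w$, let $m_i$ be the length of the cells in the $i$th round in which $x$ took part. Put $f_i=E_{m_i}\one_{V_{i-1}}$ and $g_i=E_{m_i}\one_{W_i}$. By (A) we have $0\le g_i\le t^{-2}$. The set $W_i$ is a union of intervals of length $2^{-m_i-h}$, so $\theta_i=\langle\one_{W_i},E_{m_i+h}\one_{V_{i-1}}\rangle$. Also $\langle g_i,f_i\rangle=\langle\one_{W_i},f_i\rangle$. By \eqref{eq:ready} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:overlap}
|\theta_i-\langle g_i,f_i\rangle|\le\eta .
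\end{equation}
Let $\Phi_i=\|E_{m_i}\one_{V_i}\|^2$ and $\Phi_0=0$. The numbers $m_i$ decrease, and averaging does not increase the norm, so $\|f_i\|^2\le\Phi_{i-1}$. Therefore
\begin{equation*}
\Phi_i\le\|f_i+g_i\|^2\le\Phi_{i-1}+2\theta_i+2\eta+t^{-2}\mu_x(W_i).
\end{equation*}
We sum over $i$ and use $w^2\le\Phi_k$:
\begin{equation*}
(tw)^2\le2t^2\theta+2kt^2\eta+w+\theta\le3t^2\theta+2<527<24^2 .
\end{equation*}
This completes the induction.

The bounds for $\sigma$ are obvious if $k=0$. Otherwise let $\sigma'$ and $w'$ be the values before the last round in which $x$ took part. At that moment $x$ was active, so $\sigma'<\varphi(w')$ and
\begin{equation*}
\sigma\le\varphi(w')+t^2\mu_x(W_k)+1/t\le\varphi(w)+2 .
\end{equation*}
Further, $\mu_x(W_k)=w-w'+\theta_k$, and \eqref{eq:overlap} gives $t^2\theta_k\le w'+t^2\eta\le25/t$. If $A\ge t^2$, it follows that $\sigma\le\varphi(w)+26/t$. This is enough because $\varphi\ge50$.
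\end{proof}

Bob can destroy reservations, so an inactive string may become active again. Still, he cannot prolong the procedure too much.

\begin{lemma}\label{lem:stop}
If Bob answers all requests, the procedure stops at the start of some round $r\le L$.
\end{lemma}

\begin{proof}
Fix $x$ and $k<350t$. Consider the rounds at whose start $x$ is active and has this value of $k$. The string $x$ takes part in at most one of them, and $V$ is the same in all of them. The functions $E_{\ell_{r-1}}\one_V-E_{\ell_r}\one_V$ are orthogonal and their squared norms sum to at most $1$. So the second condition in \eqref{eq:ready} fails at most $\eta^{-2}$ times.

Let $r<r'$ be two of these rounds, and let $v$ be an extension of $x$ that is reserved at the start of round $r'$. An interval owned by $v$ contains only answers to extensions of $x$, and these were all given before round $r$. So $v$ was already reserved at the start of round $r$. Since $|v|<\ell_{r'-1}\le\ell_r$, the interval $[v]$ is disjoint from the set $F$ of round $r$. Thus the sets $F$ of our rounds are disjoint, and the first condition in \eqref{eq:ready} fails at most $\eta^{-1}$ times.

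Altogether $x$ is active in at most $350t(1+\eta^{-1}+\eta^{-2})\le\eta L$ rounds. If the procedure did not stop in $L$ rounds, the measures of the active sets would sum to more than $\eta L\mu(X)$, a contradiction.
\end{proof}

Now we count the space used by Bob.

\begin{lemma}\label{lem:gain}
When the procedure stops,
\begin{equation*}
\sum_{x\in X}\bigl(\alpha\varphi(w_x)\mu(x)-\mu(G(x))\bigr)_+\le\varepsilon\alpha\sum_{x\in X}\sigma_x\mu(x)+351\,t\eta\,\mu(X).
\end{equation*}
\end{lemma}

\begin{proof}
We treat cells of different rounds separately; they have different lengths. For a cell $y$ of round $r$, consider the intervals owned by extensions of $y$ at the end of the game seen by $S$. Call those that lie in $[0,N)$ the \emph{pieces} of $y$, and let $G'(y)$ be their union. The remaining owned intervals of this round lie in $N+F^*$. Let $e_x$ be the sum of $(q(y)-\mu(G'(y)))_+$ over all cells $y$ that extend $x$. Apply (B) to each round. Every $x$ takes part at most $350t$ times, and each time it contributes at most $\eta\mu(x)$ to $\mu(F^*)$. Hence
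\begin{equation}\label{eq:errors}
\sum_xe_x\le\varepsilon\alpha\sum_x\sigma_x\mu(x)+350\,t\eta\,\mu(X).
\end{equation}

A piece from round $r$ contains an answer of Bob from this round, avoids all answers from earlier rounds, and is shorter than all answers from later rounds. So it keeps its owner in the final position of the real game, and $G'(y)\subset G(x)$ for every cell $y$ that extends $x$.

The sets $G'(y)$ are pairwise disjoint. Within one round this holds because the owners are incomparable. If pieces from two different rounds met, the later piece, being longer, would contain the earlier one. It would then contain an answer from an earlier round, which is impossible.

Suppose that the procedure stops at the start of round $r^*$, and fix $x$. For every minimal reserved extension $v$ of $x$, choose an interval $I_v$ owned by $v$. These intervals are disjoint subsets of $G(x)$ with total measure $\mu(R)$.

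We claim that all answers in $I_v$ come from a single round. Let $r(v)$ be the first round that put an answer in $I_v$. At the start of every round $r$ with $r(v)<r<r^*$, the string $v$ owns $I_v$, and $|v|<\ell_{r^*-1}\le\ell_r$. So no cell of round $r$ extends $v$, and no request of that round does. This proves the claim.

If a piece of a cell $y$ meets $I_v$, then it is contained in $I_v$, being shorter. By the claim, $y$ is then a cell of round $r(v)$ that extends $v$. The quotas of all such cells sum to at most $2\alpha\mu(v)$. Discard these cells for every $v$, and count the intervals $I_v$ together with the sets $G'(y)$ of the remaining cells. Since $1-2\alpha=510\alpha$, we get
\begin{equation*}
\mu(G(x))\ge\mu(R)+\alpha\sigma\mu(x)-2\alpha\mu(R)-e_x=\alpha\bigl(\sigma+510\,\mu_x(R)\bigr)\mu(x)-e_x .
\end{equation*}
So an inactive $x$ contributes at most $e_x$ to the left-hand side in the lemma. An active $x$ contributes at most $e_x+175\alpha\mu(x)\le e_x+\mu(x)$, by \eqref{eq:175} and $\sigma\ge t^2w$. The active strings have total measure at most $\eta\mu(X)$, and \eqref{eq:errors} finishes the proof.
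\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Fix $\eta=2^{-14}T^{-3}$. For $t=1,\dots,T$ we construct a $(t,\varepsilon_t,h_t)$-strategy with $\varepsilon_t=2^{12}\eta t^2$. For $t=1$ we already have one with $h_1=1$.

To go from $t$ to $t+1$, let $s$ be the least integer with $2^s\ge50(t+1)$. On input $D$, run the stacking procedure with
\begin{equation*}
X=\{z0^s: z\in D\},\qquad \varphi(w)=(t+1)^2w+\frac{2^s}{t+1}.
\end{equation*}
By Lemma~\ref{lem:bounds} we always have $d(z)\le2^{-s}\cdot25/t\le(t+1)^{-2}$, which is (A). Termination follows from Lemma~\ref{lem:stop}.

For $x=z0^s$, the new quota $q(z)$ equals $\alpha\varphi(w_x)\mu(x)$, and $G(z)\supset G(x)$. In particular $\sum_zq(z)\ge50\alpha\mu(X)$. By Lemmas~\ref{lem:bounds} and~\ref{lem:gain}, property (B) holds with the coefficient
\begin{equation*}
\Bigl(1+\frac1t\Bigr)\varepsilon_t+\frac{351\,t\eta}{50\alpha}\le2^{12}\eta\,(t^2+2t)\le\varepsilon_{t+1}.
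\end{equation*}
We may take $h_{t+1}=s+Lh_t$. As $L\le T^{O(1)}$, we get $h_T\le T^{O(T)}$.

The required algorithm is one more application of the stacking procedure, with $t=T$, $X=D$ and the constant target $\varphi=50$. Its requests extend elements of $D$ by fewer than $H=Lh_T\le T^{O(T)}$ bits. A string takes part in a round only if $T^2w\le\sigma<50$, so its marked fraction never exceeds $51/T^2$.

Suppose that Bob answers all requests. Then the procedure stops, and $\sigma_x\le52$ for all $x$. We have $\varepsilon_T\le1/4$ and $351\,T\eta\le11\alpha$. The sets $G(x)$ are disjoint subsets of $B$, so Lemma~\ref{lem:gain} gives
\begin{equation*}
\mu(B)\ge\sum_{x\in D}\mu(G(x))\ge(50-13-11)\,\alpha\mu(D)>\mu(D)/32,
\end{equation*}
contrary to the assumption.
\end{proof}

For completeness we check that the other two complexities cause no such difficulty. Recall that $\KR(x)$ is the least length of an ordinary program (with a known end) that prints a finite or infinite sequence starting with $x$. Also, $\KA(x)=-\log M(x)$, where $M(x)$ is the probability that the output of a universal probabilistic machine starts with $x$. The arguments below are those of \cite{bs} and \cite{gacs74,chaitin}, with only the type of output changed.

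\begin{proposition}\label{prop:others}
For all $a$ and $b$,
\begin{align*}
\KR(a,b)&=K(a|\KR(a,b))+\KR(b|a,\KR(a,b))+O(1),\\
\KA(a,b)&=K(a)+\KA(b|a,K(a))+O(1).
\end{align*}
\end{proposition}

\begin{proof}
Let $n=\KR(a,b)$, and let $p$ and $q$ be shortest programs for the two terms on the right. Suppose that $d=n-|p|-|q|$ is positive. A self-delimiting description of $d$ followed by $pq$ determines $n$, so it can be used to print an extension of $\bar ab$. Hence $d\le O(\log d)+O(1)$, and $d$ is bounded. Conversely, let $N_a$ be the number of programs of length at most $n$ whose output starts with $\bar a$. The coding theorem gives $K(a|n)\le n-\log N_a+O(1)$. Specifying one of these programs by its place in their enumeration gives $\KR(b|a,n)\le\log N_a+O(1)$.

For the second formula, a probabilistic machine can read a self-delimiting program $p$ for $a$ from its random bits, print $\bar a$, and continue as the universal machine with condition $(a,|p|)$. This gives the $\le$-inequality. Conversely, $M(\bar a)\le2^{c-K(a)}$ by the coding theorem. Given $a$ and $k$, approximate $b\mapsto2^{k-c}M(\bar ab)$ from below, stopping before the value at the empty string exceeds $1$. This defines a lower semicomputable semimeasure on the tree, and for $k=K(a)$ the approximation is never stopped. The maximality of conditional a priori probability gives the $\ge$-inequality.
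\end{proof}

\begin{remark}
We do not know the second-order term in Theorem~\ref{main}. In the game of depth $H$, the covering algorithm lets Bob manage with $O(\log^2H)$ times a known upper bound on the requested measure, while Alice forces a factor $\Omega\bigl((\log H/\log\log H)^2\bigr)$. Her loss comes from using polynomially many rounds in each induction step. The rest of the $O(\log\log\log n)$ term is the cost of describing the parameter $j$ and, in part \textup{(ii)}, the number $K(a)$.
\end{remark}

\end{document}
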